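# The Pass Complexity of Pipelined Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined set cover models the ordering of correlated filters. Its greedy and local-search algorithms have ratio 4, but they rescan all the filters each time they place or move one. We ask how many scans are needed when the sets are read as a stream, their union is a known universe of $n$ unweighted elements, their costs are polynomially bounded integers, and memory is nearly linear in $n$. For every fixed number $p$ of passes, we show that the best approximation ratio is $\Theta(n^{1/(2^{p+1}-1)})$ for uniform costs and $\Theta(n^{1/(3\cdot 2^{p-1}-1)})$ for nonuniform costs. Each pass thus roughly takes a square root of the ratio, whereas for classical set cover the exponent falls only as $1/(p+1)$. A damped local search then gives a $(4+\epsilon)$-approximation in a total of $\log_2\log_2 n+O(1/\epsilon)$ passes, and every constant ratio requires $\log_2\log_2 n-O(1)$ passes. The algorithms are deterministic, and the lower bounds hold for randomized algorithms with any fixed polynomial in $n$ as their memory. For uniform costs, we extend the tradeoff to the $l_q$-norm of the costs paid by the sets, for every integer $q\ge1$.

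## 1 Motivation

When a record is tested against a list of filters, the work stops at the first filter that drops it. The order of the list therefore determines the processing time. Munagala, Babu, Motwani, and Widom [14] formalized the choice of this order as *pipelined set cover*. Records are elements, each filter is the set of records it drops, and each set pays its processing cost for every element that reaches it.

Consider a mail gateway with millions of rejection rules, which it wants to order using a sample of $n$ rejected messages. The sample fits in memory, but the table recording which rule rejects which message does not. The optimizer can load one rule, run it on the sample, update a few counters per message, and go on to the next rule. Its main expense is the number of *passes* it makes over the rules.

The algorithms of [14] use many passes. Greedy makes a pass to select each set, and local search makes a pass to select each move. A known remedy is to accept every set whose contribution exceeds a threshold, and to lower the threshold from pass to pass [6, 7]. This still takes about $\log n$ passes to guarantee a constant ratio, because the pipeline is built from front to back.

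Building from front to back looks unavoidable, since the value of a filter depends on the filters ahead of it. We show that a rough version of the front is enough to improve the back. All parts of the pipeline can then be improved at once, and $\log\log n$ turns out to be the right number of passes.

## 2 Our Contribution

Greedy is a 4-approximation for uniform costs [9] and for nonuniform costs [14]. Feige, Lovász, and Tetali [9] showed that any smaller constant is NP-hard to achieve. The online versions of the problem [10, 14] let the *elements* arrive over time. To our knowledge, its pass complexity has not been studied when the *sets* form the stream.

For classical set cover, that model is due to Saha and Getoor [17]. With nearly linear memory and uniform costs, the best ratio for a fixed number $p$ of passes is $\Theta(n^{1/(p+1)})$. Emek and Rosén [8] treated one pass, and Chakrabarti and Wirth [6] treated general $p$. See Assadi and Sundaresan [2] for recent, stronger space lower bounds.

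The algorithm of [6] is an approximate greedy algorithm in the sense of [14, Section 4.1]. It therefore has ratio at most $4n^{1/(p+1)}$ for uniform pipelined set cover, and reaches $4+\epsilon$ in $O(\epsilon^{-1}\log n)$ passes. These are the best bounds we know how to read off from earlier work.

### 2.1 The Tradeoff Between Passes and Approximation

For $p\ge1$, define

$$a=\begin{cases}2^{p+1}-1&\text{for uniform costs,}\\ 3\cdot2^{p-1}-1&\text{for nonuniform costs.}\end{cases}$$

For $n$ unweighted elements and integer costs in $[1,C]$, we give a $p$-pass algorithm with ratio $O(n^{1/a})$ that uses $O(n\log(nC))$ words (Theorem 1). The hidden constants are absolute.

No algorithm with $n^\gamma$ bits of memory, for fixed $\gamma$, does substantially better (Theorem 3). The two bounds differ by a constant factor when $p$ is fixed and when $p\ge\log\log\log n$. They differ by a factor $O(\log\log n)$ in between.

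| Passes | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Classical set cover, uniform [6] | $n^{1/2}$ | $n^{1/3}$ | $n^{1/4}$ | $n^{1/5}$ |
| Pipelined, uniform | $n^{1/3}$ | $n^{1/7}$ | $n^{1/15}$ | $n^{1/31}$ |
| Pipelined, nonuniform | $n^{1/2}$ | $n^{1/5}$ | $n^{1/11}$ | $n^{1/23}$ |

The algorithm uses threshold selection [3, 7] and the geometrically growing budgets familiar from minimum latency [4]. The new step is to treat all budgets in parallel and to show that one potential, summed over the budgets, falls to about its square root in each pass. The lower bound follows the plan of [6], which encodes pointers as differences of sets with small intersections. Our set system is different, and is a product of error-correcting codes. A $\Theta(\log\log n)$ pass complexity is also known for maximal independent set [1].

### 2.2 Fast Local Search

The local search of [14] reaches ratio $4+\epsilon$ in $O(k\log(nk/\epsilon))$ iterations, where $k$ is the number of sets. Hellerstein, Lidbetter, and Witter [12] improved this to $O(k\log(k/\epsilon))$. Each iteration examines every pair of a set and a position.

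We give a damped variant that needs only $O(\log\log k+1/\epsilon)$ such examinations, each of which is one pass with $O(n)$ words. Started from the output of our first algorithm, it reaches $4+\epsilon$ in $\log\log n+O(1/\epsilon)$ passes overall (Theorem 2). For fixed $\epsilon$, this is optimal up to an additive constant.

### 2.3 Organization

- Section 3 defines the model.
- Sections 4 and 5 present the greedy and local-search algorithms.
- Section 6 proves the lower bound.
- Section 7 treats the $l_q$-norm objective of [14] for uniform costs.

## 3 Preliminaries

An instance consists of a universe $U$ of $n\ge4$ elements and $k$ sets whose union is $U$. Set $S$ has an integer cost $c(S)\in[1,C]$. The instance is *uniform* if $C=1$. Logarithms are to base 2, and a word has $O(\log(nkC))$ bits.

The algorithm knows $U$ and $C$. Each pass presents the sets in the same arbitrary order, giving the identifier, cost, and elements of each. The output must be in memory at the end of the last pass.

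A *pipeline* is a list of sets, together with an assignment of each element to an entry that contains it. The *time* $T(e)$ is the total cost of the list up to and including the entry of $e$. With $R(t)=|\{e:T(e)>t\}|$, the cost of the pipeline is

$$\sum_{e\in U}T(e)=\int_0^\infty R(t)\,dt .$$

No time increases if we merge repeated sets into their first occurrence and delete entries to which nothing is assigned. We always do so between passes. A pipeline then has at most $\min(n,k)$ entries and occupies $O(n)$ words.

Appending the unused sets to a pipeline gives an ordering whose cost in the sense of [14] is no larger. Conversely, every ordering gives a pipeline of no larger cost. The two optima therefore agree, and we call them $OPT$. We write $T^*$ and $R^*$ for the functions of an optimal pipeline.

Let $\mu(e)$ be the least cost of a set containing $e$. One pass finds a *cheapest set* for every element. We have

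$$OPT\ \ge\ \sum_e\mu(e)\ \ge\ n .$$

## 4 Greedy Algorithm

A *threshold step* takes a set $V\subseteq U$ and a budget $B>0$, and makes one pass. If $V$ is empty, it does nothing. Otherwise it accepts an arriving set $S$ if $S$ contains at least $c(S)|V|/B$ elements of $V$ that no previously accepted set contains. The value $|V|$ stays fixed during the pass. The accepted sets cost at most $B$ in total.

Let $V'$ be the part of $V$ left uncovered. Every set $S$, accepted or not, satisfies $|S\cap V'|\le c(S)|V|/B$. The optimal sets that finish by time $s$ cost at most $s$ and cover all but $R^*(s)$ elements. Hence

$$|V'|\le R^*(s)+\frac{s}{B}\,|V|\qquad\text{for all }s>0. \tag{1}$$

This argument does not use optimality, so (1) holds with any pipeline in place of the optimal one.

### 4.1 All Budgets in Parallel

The *scales* are $t=1,2,4,\dots,t_{\max}$, where $t_{\max}$ is the least power of two that is at least $nC$.

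A *run starting after pass $i$* begins with a set $V_i(t)\subseteq U$ for each scale $t$. In pass $j=i+1,\dots,p$, it applies a threshold step with budget $2^{j-p}t$ to $V_{j-1}(t)$, and calls the uncovered part $V_j(t)$. All scales share the pass. The sets accepted at scale $t$ cost less than $2t$ in total. For each scale and element we record the accepted set that covered it, so a run uses $O(n\log(nC))$ words.

**Lemma 1.** *Take a run starting after pass $i$ and any set $I$ of scales. Let $\Phi_j=\frac1{OPT}\sum_{t\in I}t\,|V_j(t)|$. Then*

$$(\Phi_p/16)^{2^{p-i}}\le \Phi_i/2^{p-i+4}.$$

*Proof.* For $\lambda>0$, inequality (1) with $s=t/\lambda$ gives

$$|V_j(t)|\le R^*(t/\lambda)+2^{p-j}\,|V_{j-1}(t)|/\lambda. \tag{2}$$

Since $R^*$ is nonincreasing, $tR^*(t/\lambda)\le2\int_{t/2}^tR^*(s/\lambda)\,ds$. These intervals do not overlap, so $\sum_t tR^*(t/\lambda)\le2\lambda\, OPT$. Multiplying (2) by $t$ and summing over $I$, we get

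$$\Phi_j\le2\lambda+2^{p-j}\Phi_{j-1}/\lambda .$$

Minimizing over $\lambda$ gives $\Phi_j^2\le2^{p-j+3}\Phi_{j-1}$. In terms of $\Psi_j=\Phi_j/2^{p-j+4}$, this says $\Psi_j^2\le\Psi_{j-1}$. The lemma follows by iteration. ∎

The next lemma turns the scales into one pipeline. Only $q=1$ is needed before Section 7.

**Lemma 2.** *Suppose that for each scale $t$ we have a collection of sets of cost at most $\beta t$ that covers $U\setminus W(t)$, where $W(t_{\max})=\emptyset$. Concatenate the collections in increasing order of $t$, and assign each element $e$ within the first collection for which $e\notin W(t)$. Then for all $q\ge1$,*

$$\int_0^\infty R(s)^q\,ds\le2\beta\Big(n^q+\sum_t t\,|W(t)|^q\Big).$$

*Proof.* The collections up to scale $t$ finish by time $2\beta t$. So $R\le|W(t)|$ on $[2\beta t,4\beta t)$. Also $R\le n$ on $[0,2\beta)$, and $R=0$ from time $2\beta t_{\max}$ on. ∎

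The *main run* starts after pass 0 with $V_0(t)=U$. Let $I$ be a nonempty set of scales with maximum $\tau$, and put $y=\Phi_p/16$. Then $\Phi_0\le2\tau n/OPT$, and Lemma 1 gives

$$y^{2^p}\le\frac{\Phi_0}{32}\le\frac{\tau n}{16\,OPT}. \tag{3}$$

In the rest of this section, $\rho=n^{1/a}$.

### 4.2 Uniform Costs

We execute the main run and record a cheapest set for each element. The collection for scale $t$ consists of the sets accepted at that scale. If $|V_p(t)|\le t$, we add the cheapest set of every element of $V_p(t)$ and put $W(t)=\emptyset$. Otherwise we put $W(t)=V_p(t)$. Lemma 2 applies with $\beta=3$.

Let $I=\{t:|V_p(t)|>t\}$, so that $\sum_t t|W(t)|=16y\,OPT$. If $I$ is empty, then $y=0$. Otherwise $\tau^2\le\tau|V_p(\tau)|\le16y\,OPT$. By (3) and $OPT\ge n$,

$$y^{2^p}\le n\sqrt{y/OPT}\le\sqrt{ny}.$$

Thus $y^{2^{p+1}-1}\le n$, that is, $y\le\rho$. The pipeline costs at most $6(n+16\rho\,OPT)\le102\rho\,OPT$.

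### 4.3 Nonuniform Costs

With nonuniform costs, even a few leftover elements may be too expensive to cover one by one. We handle the expensive elements in a second run. Let $K=\rho^{2^{p-1}}$. The second run starts after pass 1, when $\mu$ is known, with

$$V'_1(t)=\{e:\mu(e)>t/K\}.$$

It shares passes $2,\dots,p$ with the main run.

At scale $t_{\max}$ we take the cheapest sets of all elements. They cost at most $nC\le t_{\max}$. At every other scale there are two cases.

- If $|V_p(t)|>K$, take the sets accepted by the main run and put $W(t)=V_p(t)$.
- Otherwise, take the sets accepted by both runs, together with the cheapest sets of the elements of $V_p(t)\setminus V_1'(t)$. The latter cost at most $K\cdot t/K=t$. Every uncovered element lies in $W(t)=V_p'(t)$.

Lemma 2 applies with $\beta=5$.

For the main run, let $I=\{t:|V_p(t)|>K\}$. If $I$ is nonempty, then $\tau K\le16y\,OPT$, and (3) gives

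$$y^{2^p-1}\le n/K=\rho^{2^p-1}.$$

So $\Phi_p\le16\rho$, and this also holds if $I$ is empty.

For the second run, take the potential $\Phi'$ over all scales. We have

$$\Phi_1'\cdot OPT=\sum_e\ \sum_{t<K\mu(e)}t\ \le\ 2K\sum_e\mu(e)\ \le\ 2K\cdot OPT.$$

Lemma 1 gives $(\Phi'_p/16)^{2^{p-1}}\le K$, so $\Phi_p'\le16\rho$. The pipeline costs at most $10(n+32\rho\,OPT)\le330\rho\,OPT$. This proves the following theorem.

**Theorem 1.** *For every $p\ge1$, there is a deterministic $p$-pass algorithm that uses $O(n\log(nC))$ words and has ratio at most $330\,n^{1/(3\cdot2^{p-1}-1)}$. For uniform costs, there is one with ratio at most $102\,n^{1/(2^{p+1}-1)}$.*

Since $a\ge2^p$, the ratio is at most 660 when $p=\lceil\log\log n\rceil$.

## 5 Local Search

We modify the insertion heuristic of [14] in two ways. First, positions are measured throughout a pass by the times of the pipeline with which the pass began. Second, an insertion is made only if its gain exceeds $\theta$ times a bound on the delay it causes. Margins of this kind are used in streaming submodular maximization [5, 15], and Huang, Thiery, and Ward [13] vary the margin from pass to pass.

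Let the current pipeline have cost $A$, functions $T$ and $R$, and prefix costs $0=Q_0<Q_1<\dots<Q_m$. These stay fixed during the pass. *Gap $j$* is the place just before entry $j+1$. Each element has a label $\ell(e)$, initially $T(e)$. Define

$$G(S,t)=\sum_{e\in S}\max\{\ell(e)-t,\,0\}.$$

A *sweep* with parameter $\theta\ge1$ handles each arriving set $S$ as follows. It finds the least $j<m$ with

$$G(S,Q_j)>\theta\,c(S)\,R(Q_j).$$

If there is none, it skips $S$. Otherwise it inserts $S$ in gap $j$, after any sets already inserted there. Every $e\in S$ with $\ell(e)>Q_j$ is reassigned to the new entry and gets the label $Q_j$. Inserted entries that lose all their elements are discarded at once, so $O(n)$ words suffice.

**Lemma 3.** *If $A\le M\cdot OPT$, then the pipeline produced by the sweep has ratio at most*

$$\frac M\theta+\Big(1-\frac1\theta\Big)\,2\sqrt{\theta M}.$$

*Proof.* Let $L$ be the sum of the final labels. The new time of $e$ is at most $\ell(e)$ plus the cost of the inserted sets at or before its entry.

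A set inserted in gap $j$ contributes to this second term only if $T(e)>Q_j$. Indeed, such an element either kept an original entry after gap $j$, or had its label strictly lowered to some $Q_{j'}\ge Q_j$. The total contribution of the set is therefore at most $c(S)R(Q_j)$. Its insertion lowered the sum of the labels by more than $\theta$ times this amount. So the new cost is at most

$$L+\frac{A-L}\theta=\frac A\theta+\Big(1-\frac1\theta\Big)L. \tag{4}$$

It remains to bound $L$. Just after $S$ is handled, $G(S,Q_j)\le\theta c(S)R(Q_j)$ for all $j\le m$. This is clear if $S$ was skipped. If $S$ was inserted, it holds before the chosen gap by minimality, and from that gap on the left side is zero. Labels never increase, so these inequalities persist. Now $R$ is constant on each $[Q_j,Q_{j+1})$, while $G(S,\cdot)$ is nonincreasing and vanishes from $Q_m$ on. Hence the final labels satisfy

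$$G(S,t)\le\theta\,c(S)\,R(t)\qquad\text{for all }S\text{ and all }t\ge0 .$$

Let the $i$th entry of the optimal pipeline have cost $c_i$, finishing time $P_i$, and assigned elements $O_i$. Taking $t=\lambda P_i$ gives

$$\sum_{e\in O_i}\ell(e)\le\lambda P_i|O_i|+\theta\,c_iR(\lambda P_i).$$

(The dual solution in [14] makes the corresponding choice with $\lambda=2$.) We sum over $i$ and use $\sum_ic_iR(\lambda P_i)\le\int_0^\infty R(\lambda s)\,ds=A/\lambda$. This gives $L\le\lambda\,OPT+\theta A/\lambda$. With $\lambda=\sqrt{\theta M}$ we get $L\le2\sqrt{\theta M}\,OPT$, and (4) completes the proof. ∎

### 5.1 Convergence Analysis

Suppose the ratio is known to be at most $M=4u^4$, where $u\ge1$. We sweep with $\theta=u^2$. By Lemma 3, the new ratio is at most $4u'^4$, where

$$u'^4=u^3+u^2-u=u^4-u(u-1)^2(u+1).$$

Thus $1\le u'\le u$, and we repeat with $u'$. The parameters depend only on the initial bound $M_0$, so the algorithm need not know $OPT$.

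From $u'^4\le2u^3$ we get $u'/2\le(u/2)^{3/4}$. So $u\le4$ after $O(\log\log M_0)$ sweeps. From then on,

$$u-u'\ge\frac{u^4-u'^4}{4u^3}\ge\frac{(u-1)^2}{4u}\ge\frac{(u-1)^2}{16}.$$

Hence $1/(u-1)$ grows by at least $1/16$ per sweep, unless $u=1$ already. After $i\ge1$ further sweeps, the ratio is at most $4(1+16/i)^4=4+O(1/i)$.

We can start from Theorem 1 with $p=\lceil\log\log n\rceil$ and $M_0=660$. Alternatively, we can use one pass to assign every element to its cheapest set, and list these sets by increasing cost. Then $T(e)\le\min(n,k)\,\mu(e)$, so we may take $M_0=\max(k,4)$. These two starting points give the following theorem.

**Theorem 2.** *For $0<\epsilon\le1$, a $(4+\epsilon)$-approximation can be computed deterministically in $\log\log n+O(1/\epsilon)$ passes with $O(n\log(nC))$ words. It can also be computed in $O(\log\log\max(k,4)+1/\epsilon)$ passes with $O(n)$ words.*

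## 6 Lower Bound

We prove the lower bound for the easier task of outputting a number in $[OPT,\alpha\,OPT]$ with probability at least $2/3$.

### 6.1 Pointer Chasing

There are players $0,\dots,p$. Player 0 holds $v_1\in[N]$. For $1\le j<p$, player $j$ holds a map $g_j:[N]\to[N]$. Player $p$ holds a map $g_p:[N]\to\{0,1\}$. All these values are independent and uniform. Put $v_{j+1}=g_j(v_j)$, so that $v_{p+1}$ is a bit.

In each of $p$ rounds, the players write $s$ bits each on a blackboard, in the order $p,p-1,\dots,0$. The following bound is of a standard kind [11, 16]. We include a proof of the version we need.

**Lemma 4.** *If $v_{p+1}$ can be guessed from the final blackboard with probability at least $2/3$, then $\Lambda:=p(p+1)s+p\lceil\log N\rceil\ge N/(36p^2)$.*

*Proof.* By averaging, we may fix the random coins. Let player $i-1$ also write $v_i$ in round $i$. This is possible because, for $i>1$, the value $v_{i-1}$ was written in the previous round. The blackboard now has $\Lambda$ bits. Given any prefix of the messages, the inputs are independent, and the conditional law of a player's input changes only when that player writes.

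Let $\Pi_i$ be the blackboard after round $i$. Let $\delta_i$ be the expected total variation distance from uniform of the law of $v_{i+1}$ given $\Pi_i$. Then $\delta_0=0$.

Fix $i\ge1$, and let $\Pi$ be the blackboard just after player $i$ writes in round $i$. For $u\in[N]$, let $\eta(u)\in[0,1]$ be the distance from uniform of the law of $g_i(u)$ given $\Pi$. We make two observations.

- $\Pi_i$ determines $v_i$, and player $i$ does not write between $\Pi$ and $\Pi_i$. Hence $\delta_i=\mathbb E\,\eta(v_i)$.
- Given $\Pi_{i-1}$, the value $v_i$ is a function of the input of player $i-1$, who does not write between $\Pi_{i-1}$ and $\Pi$. Hence $v_i$ has the same law given $\Pi$ as given $\Pi_{i-1}$.

Therefore

$$\delta_i\le\delta_{i-1}+\frac1N\sum_u\mathbb E\,\eta(u)\le\delta_{i-1}+\Big(\frac1N\sum_u \mathrm I(g_i(u);\Pi)\Big)^{1/2}\le\delta_{i-1}+\sqrt{\Lambda/N}.$$

The second step uses the inequalities of Pinsker and Jensen. The third holds because the values $g_i(u)$ are independent, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$. The probability of guessing $v_{p+1}$ is at most $\frac12+\delta_p\le\frac12+p\sqrt{\Lambda/N}$. ∎

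### 6.2 The Instance

Let $r\ge8$ be a power of two, and let $d\ge h\ge1$ be integers with $hr^a\le n$. For $0\le j\le p$, put

$$z_j=\tfrac12\,r^{2^{p-j}},\qquad x_j=z_{j+1}\cdots z_p=2^{j-p}\,r^{2^{p-j}-1}.$$

Then $x_j/z_j=2^{1+j-p}/r$. We assume for now the following property.

> **Code property.** For each $1\le j\le p$, there are $N$ words of length $hz_j$ over the alphabet $[z_j]$, any two of which agree in at most $d$ places.

Let $b=hz_0$ in the uniform case and $b=hz_1$ in the nonuniform case. The universe is

$$U_0=[b]\times[z_1]\times\dots\times[z_p].$$

In both cases $|U_0|=bx_0\le hr^a\le n$.

For $1\le j\le p$, split $[b]$ into $b/(hz_j)$ intervals of length $hz_j$, called *$j$-blocks*. For $u\in[N]$, let $f_{j,u}:[b]\to[z_j]$ spell the $u$th word on every $j$-block. Put

$$H_{j,u}=\{(e_0,e_1,\dots,e_p)\in U_0: e_j=f_{j,u}(e_0)\}.$$

The *$j$-pieces* of a set $X\subseteq U_0$ are the sets $\{e\in X:e_0\in D\}$, one for each $j$-block $D$. The players contribute the following sets.

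- Player 0 contributes $U_0\setminus H_{1,v_1}$, with cost $b/(hz_0)$.
- For $1\le j<p$ and every $u$, player $j$ contributes the $j$-pieces of $H_{j,u}\setminus H_{j+1,g_j(u)}$.
- For every $u$, player $p$ contributes the $p$-pieces of $H_{p,u}$ if $g_p(u)=1$, and as many empty sets otherwise. Player $p$ also contributes all singletons.

All sets other than that of player 0 have cost 1. In the uniform case that set has cost 1 too. In the nonuniform case, multiplying all costs by $z_0/z_1\le n$ makes them integers and changes no ratio. Since $\sum_{j\ge1}1/z_j\le1$, there are at most $Nn+n+1$ sets.

Call the set of player 0, and the pieces of player $j$ with $u=v_j$, the sets *on the path*. Let $Y_0=U_0$ and $Y_j=\bigcap_{i\le j}H_{i,v_i}$. Then $|Y_j|=bx_j$. In particular, $Y_p$ has exactly one element for each value of $e_0$.

**Case 1: $v_{p+1}=1$.** List the sets on the path in the order of players $0,1,\dots,p$. By induction, only elements of $Y_j$ reach the sets of player $j$, and the sets of player $p$ cover all of $Y_p$. The listed sets of player $j$ cost $b/(hz_j)$ in total. So

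$$OPT\le\sum_{j=0}^p\frac b{hz_j}\,bx_j<\frac{4b^2}{hr}. \tag{5}$$

**Case 2: $v_{p+1}=0$.** No set on the path meets $Y_p$. A piece of player $j$ with $u\ne v_j$ contains $e\in Y_p$ only if $f_{j,u}(e_0)=f_{j,v_j}(e_0)$. This happens for at most $d$ values of $e_0$ in its block. Thus every set that meets $Y_p$, including a singleton, has cost 1 and contains at most $d$ of its elements. Every pipeline therefore has $R(t)\ge b-dt$, and

$$OPT\ge\frac{b^2}{2d}. \tag{6}$$

To obtain exactly $n$ elements, replace each element by $w$ or $w+1$ copies, where $w=\lfloor n/|U_0|\rfloor$. This multiplies the cost of every ordering by a factor between $w$ and $2w$. By (5) and (6), an estimate with ratio $\alpha\le hr/(16d)$ then determines $v_{p+1}$.

Let the stream present the sets of players $p,p-1,\dots,0$ in this order. The players can simulate a $p$-pass algorithm with $s$ bits by writing its memory on the blackboard after their own sets. Fix an integer $\gamma\ge1$, and take $s=n^\gamma$ and $N=n^{\gamma+1}$. Since $8^a\le n$, we have $p\le\log n$. For large $n$, the inequality of Lemma 4 is then false. So every $p$-pass algorithm with $n^\gamma$ bits has

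$$\alpha>\frac{hr}{16d}. \tag{7}$$

### 6.3 Choosing the Codes

Given $h$, let $r$ be the largest power of two with $hr^a\le n$. Then $r>\frac12(n/h)^{1/a}$. If $r<8$, then (7) holds trivially because $\alpha\ge1$. For $r\ge8$, we obtain the code property in two ways.

*Reed–Solomon codes.* Take $h=1$ and $d=2a(\gamma+1)$. Use the value tables of polynomials of degree at most $d$ over the field of size $z_j$. Two distinct polynomials agree in at most $d$ places. Since $(r/2)^2\ge2r$, the number of polynomials is at least $(r/2)^d\ge(2r)^{a(\gamma+1)}>N$.

*Random codes.* Take $h=\lceil\log N\rceil\le(\gamma+2)\log n$ and $d=6h$. Two independent uniform words agree in at least $6h$ places with probability at most $\binom{hz_j}{6h}z_j^{-6h}\le2^{-6h}$. A union bound over fewer than $N^2$ pairs shows that suitable words exist.

Substituting the two choices into (7) yields the lower bound.

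**Theorem 3.** *Fix an integer $\gamma\ge1$, let $n$ be sufficiently large in terms of $\gamma$, and let $p\ge1$. Suppose a randomized $p$-pass algorithm with $n^\gamma$ bits outputs a number in $[OPT,\alpha\,OPT]$ with probability at least $2/3$, on every instance with $n$ elements, $O(n^{\gamma+2})$ sets, and $C\le n$. Then*

$$\alpha\ \ge\ \frac{n^{1/a}}{\min\big\{64(\gamma+1)a,\ \ 192\,((\gamma+2)\log n)^{1/a}\big\}}$$

*with $a=3\cdot2^{p-1}-1$. If the algorithm need only handle uniform instances, the bound holds with $a=2^{p+1}-1$.*

For fixed $\gamma$, the first term of the minimum is constant when $p$ is fixed, and the second is bounded when $a\ge\log\log n$. This gives the comparison with Theorem 1 stated in Section 2.1. The second term also gives $192\alpha\ge n^{1/(2a)}$ for large $n$. Since $a<2^{p+1}$,

$$p\ge\log\log n-\log\log(192\alpha)-2 .$$

Together with Theorem 2, this shows that every fixed ratio above 4 takes $\log\log n\pm O(1)$ passes, for polynomially bounded costs and nearly linear memory.

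Theorem 3 also applies to algorithms that output only an ordered list of identifiers of sets covering $U$. We can name each piece by $(j,u,g_j(u),D)$, the set of player 0 by $v_1$, and each singleton by its element. These names determine the sets, so the list determines its own cost.

## 7 Extensions to Higher $l_q$ Norms

Munagala et al. [14] also consider a norm of the vector of costs paid by the sets. For uniform costs, the $i$th set pays $R(i-1)$, so the $l_q$-norm of this vector is $(\int_0^\infty R^q)^{1/q}$. In this section $q\ge1$ is an integer, $OPT$ and $R^*$ refer to this objective, and

$$a=(q+1)^{p+1}-1 .$$

We still have $OPT\ge n$.

**Upper bound.** We use the algorithm and the set $I$ of Section 4.2 without change. Put $\Phi_j=(\sum_{t\in I}t|V_j(t)|^q)^{1/q}/OPT$. As in Lemma 1, $\sum_t tR^*(t/\lambda)^q\le2\lambda\,OPT^q$. Applying Minkowski's inequality to (2) gives

$$\Phi_j\le(2\lambda)^{1/q}+2^{p-j}\Phi_{j-1}/\lambda .$$

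Balancing the two terms, we get $\Phi_j\le2(2^{p-j+1}\Phi_{j-1})^{1/(q+1)}$. With $\Psi_j=\Phi_j/2^{p-j+4}$ as before,

$$\Psi_j^{q+1}\le2^{(1-q)(p-j+3)}\Psi_{j-1}\le\Psi_{j-1}.$$

So $y=\Phi_p/16$ satisfies $y^{(q+1)^p}\le\Phi_0/32$.

If $I$ is empty, then $y=0$. Otherwise its maximum $\tau$ satisfies $\tau^{1+1/q}\le\tau^{1/q}|V_p(\tau)|\le16y\,OPT$. Hence

$$\Phi_0\le\frac{(2\tau)^{1/q}\,n}{OPT}\le\frac{8\,(y\,OPT)^{1/(q+1)}\,n}{OPT}\le8\,(yn)^{1/(q+1)}.$$

It follows that $y^a\le n$. By Lemma 2, the ratio is at most $6^{1/q}(1+16y)\le102\,n^{1/a}$.

**Lower bound.** In the uniform instance of Section 6.2, take $z_j=\frac12r^{q(q+1)^{p-j}}$. Then $x_j=2^{j-p}r^{(q+1)^{p-j}-1}$. So $|U_0|\le hr^a$ and $x_j^q/z_j\le2^{1+j-p}/r^q$. The two cases become

$$OPT^q\le\sum_{j=0}^p\frac b{hz_j}(bx_j)^q<\frac{4b^{q+1}}{hr^q}\qquad\text{and}\qquad OPT^q\ge\frac{b^{q+1}}{(q+1)d}.$$

The ratio of the two bounds on $OPT$ is $r\,\big(h/(4(q+1)d)\big)^{1/q}$. This is at least $hr/(8d)$, because $h\le d$ and $4(q+1)\le8^q$. Copying elements again loses at most a factor 2, so (7) holds. The $z_j$ are still distinct powers of two that are at least $r/2$, so the count of sets and Section 6.3 apply as before.

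**Theorem 4.** *For uniform costs, the $p$-pass algorithm of Section 4.2 has ratio at most $102\,n^{1/((q+1)^{p+1}-1)}$ for the $l_q$-norm, simultaneously for all integers $q\ge1$. For each such $q$, the lower bound of Theorem 3 holds for this objective on uniform instances, with $a=(q+1)^{p+1}-1$.*

## 8 Conclusions and Future Work

For every fixed number of passes, we determined the best ratio for pipelined set cover with nearly linear memory, up to a constant factor. For every fixed ratio above 4, we determined the number of passes up to an additive constant.

We have no lower bound that grows with $1/\epsilon$, so the term $O(1/\epsilon)$ in Theorem 2 may be improvable. A factor of up to $O(\log\log n)$ separates Theorems 1 and 3 when $p$ grows more slowly than $\log\log\log n$. We have not determined the exponents for weighted elements, or for $l_q$-norms with nonuniform costs. Finally, our hard instances depend on the order of the stream, and it would be interesting to know whether a random order saves passes.
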